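\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\R{\mathbb{R}}
\def\D{\mathcal{D}}
\def\J{\mathcal{J}}
\def\K{\mathcal{K}}
\def\e{\varepsilon}

\begin{document}

\title{A pointwise minimum principle for constrained fractional\\ variational problems of variable order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Isoperimetric problems with a combined Caputo derivative of variable order and free terminal time have been studied by means of fractional Euler--Lagrange equations. We strengthen these conditions. For continuous orders we derive them in integral form, with no extra smoothness along the minimizer, and for Lipschitz orders we add the Weierstrass condition. Our main result applies when the right derivative is present and its order is quasianalytic in the integration variable, or is generic. If the terminal time is interior, the Euler--Lagrange system then reduces to algebraic equations. Global minimizers minimize the augmented Lagrangian pointwise, jointly in the state and its fractional derivative. Under a constraint qualification, and without convexity, we obtain necessary and sufficient conditions for a global minimum and a formula for the optimal value. The reduction fails in every Denjoy--Carleman class that is not quasianalytic.
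\end{abstract}

\section{Introduction}

A fractional derivative weighs the values of a function over a whole interval. Letting its order vary, as proposed by Samko and Ross \cite{SR}, allows the weights to change during a process. The left derivative involves the past and the right derivative involves the future. The combined Caputo derivative is a linear combination of the two.

Tavares, Almeida and Torres \cite{TAT15} introduced variational problems for this operator in which the trajectory is defined on $[a,b]$ and the cost is integrated up to a free time $T\le b$. In \cite[Theorem~3.2]{TAT17} they added an isoperimetric constraint. They obtained one Euler--Lagrange equation on $[a,T]$, a second one on $[T,b]$, and three transversality conditions. Higher-order and delayed problems are treated in \cite{TAT18}, and the theory is collected in \cite{ATT}. These results are first-order stationarity conditions.

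More is known for a left derivative of constant order. Legendre conditions are studied in \cite{LT,Al,BF,YYM}, and maximum principles in \cite{BB,YM}. For the Riesz fractional gradient with fixed exterior values, lower semicontinuity is characterized by quasiconvexity \cite{KS}. We know of no Weierstrass condition for the combined derivative of variable order, and of no characterization of the minimizers of nonconvex problems involving it.

Here we obtain both. Let $F$ be the augmented Lagrangian and $\D$ the combined derivative. Theorem~\ref{thm:local} contains the conditions of \cite{TAT17} and adds the Weierstrass condition. For a large class of orders it also shows that
\[
\partial_2F(t,x(t),\D x(t))=\partial_3F(t,x(t),\D x(t))=0,\qquad t\in[a,T].
\]
Thus each term of the Euler--Lagrange equation vanishes separately. The class includes constant orders, real-analytic orders, continuous orders that depend only on the current time, and a dense $G_\delta$ set of all continuous orders. For the same class, Theorem~\ref{thm:global} shows that a global minimizer minimizes $F(t,\cdot,\cdot)$ at every $t\le T$. Theorem~\ref{thm:dual} characterizes the global minimizers and computes the optimal value.

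The reason is that the part of the trajectory after $T$ is free of cost, but influences $\D x$ before $T$. This is related to the local density of fractional harmonic functions, discovered by Dipierro, Savin and Valdinoci \cite{DSV} and proved for Caputo derivatives of constant order by Bucur \cite{Bu}. As in Ghosh, Salo and Uhlmann \cite{GSU}, we deduce density from a uniqueness theorem. The uniqueness theorem needed here concerns orders that are only continuous in one of their variables. Its proof combines a theorem of Beurling, a monodromy argument, and Zheng's approximate inversion of Abel operators \cite{Zh}.

The paper proceeds as follows. Section~\ref{sec:FC} contains the definitions and the properties of the combined derivative that we need. Section~\ref{sec:Iso} treats local and then global minimizers, and closes with two examples. Section~\ref{sec:sharp} shows that quasianalyticity cannot be weakened within the Denjoy--Carleman scale.

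\section{Fractional calculus of variable order}
\label{sec:FC}

An \emph{order} is a continuous function from $[a,b]^2$ to $(0,1)$. We fix orders $\alpha,\beta$ and a nonzero vector $\gamma=(\gamma_1,\gamma_2)\in[0,1]^2$. We choose $\delta>0$ so that the orders, and the extension in Definition~\ref{def:class} below, take values in $[\delta,1-\delta]$. The letter $C$ denotes constants that may change from line to line.

\begin{definition}[Combined Caputo derivative]
For $s<t$ let $k_\alpha(t,s)=(t-s)^{-\alpha(t,s)}/\Gamma(1-\alpha(t,s))$, and define $k_\beta$ likewise. For $x\in C^1[a,b]$ we put
\[
\D x(t)={}^CD_\gamma^{\alpha(\cdot,\cdot),\beta(\cdot,\cdot)}x(t)
=\gamma_1\int_a^t k_\alpha(t,s)x'(s)\,ds-\gamma_2\int_t^b k_\beta(s,t)x'(s)\,ds .
\]
On vector functions $\D$ acts componentwise.
\end{definition}

The kernels are continuous off the diagonal and are $O(|t-s|^{\delta-1})$. Hence $\D$ is bounded from $C^1[a,b]$ to $C[a,b]$.

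\begin{definition}[Separating orders]
The order $\beta$ is \emph{separating} if, for each $S\in(a,b)$, the only finite signed measure $\mu$ on $[a,S]$ with
\begin{equation}\label{eq:sep}
\int k_\beta(s,t)\,d\mu(t)=0\quad\text{for all } s\in(S,b)
\end{equation}
is $\mu=0$.
\end{definition}

\begin{definition}[Denjoy--Carleman orders]\label{def:class}
A \emph{weight sequence} is a positive sequence $M=(M_j)_{j\ge0}$ such that $M_0=1\le M_1$ and $M_j/j!$ is log-convex. It is \emph{quasianalytic} if $\sum_j M_{j-1}/M_j=\infty$. The order $\beta$ is \emph{of class $M$} if, for some interval $I=[a_0,b]$ with $a_0<a$, it has a continuous extension $I\times[a,b]\to(0,1)$ that is smooth in the first variable and satisfies
\[
|\partial_1^j\beta(s,t)|\le K^jM_j\qquad (j\ge1)
\]
with a constant $K$.
\end{definition}

The sequence $M_j=j!$ is quasianalytic. Its class contains all real-analytic orders on $[a,b]^2$ and all continuous orders $\beta(s,t)=\beta(t)$, which is the form used in the examples of \cite{TAT17}. Put $\omega(r)=\sup_j\log(r^j/M_j)$. By the Denjoy--Carleman theorem \cite[Theorem~19.11]{Ru}, $M$ is quasianalytic if and only if $\int_1^\infty\omega(r)r^{-2}dr=\infty$. We also use the following result.

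\begin{theorem}[Beurling; see {\cite[Section~VII.B]{Ko}}]\label{thm:B}
Let $I$ be a compact interval, $R=I+i[0,1]$ and $\varphi\in C(I)$. Let $e^{-\Omega(A)}$ be the infimum of $\|\varphi-f\|_{C(I)}$ over the functions $f$ that are continuous on $R$, holomorphic in its interior, and bounded by $e^A$. If $\int_1^\infty\Omega(A)A^{-2}dA=\infty$ and $\varphi$ vanishes on a set of positive measure, then $\varphi=0$ on $I$.
\end{theorem}

\begin{theorem}\label{thm:unique}
Every order of a quasianalytic class is separating. Moreover, for $0\le k\le\infty$, the separating orders of class $C^k$ form a dense $G_\delta$ subset of $C^k([a,b]^2;(0,1))$.
\end{theorem}

\begin{proof}
Let $\beta$ be of a quasianalytic class $M$, and let $\mu$ satisfy \eqref{eq:sep}. Write $(u\pm i0)^{-\zeta}$ for $u^{-\zeta}$ if $u>0$, and for $e^{\mp i\pi\zeta}|u|^{-\zeta}$ if $u<0$. For an entire function $f$ define
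\[
G_f^\pm(s)=\int f(\beta(s,t))\,(s-t\pm i0)^{-\beta(s,t)}\,d\mu(t).
\]
By Tonelli's theorem the integrals converge absolutely for almost every $s\in I$, and $G_f^\pm\in L^1(I)$.

\emph{Step 1: if $G_f^+$ or $G_f^-$ vanishes a.e.\ on an interval, then it vanishes a.e.\ on $I$.}
By complex conjugation it suffices to consider $G_f^+$. Let $Z$ be the circle with centre $1/2$ and radius $(1-\delta)/2$. Its distance from the range of $\beta$ is at least $d=\delta/2$. Set $u_{\zeta,t}(s)=1/(\zeta-\beta(s,t))$. Cauchy's formula gives
\begin{equation}\label{eq:cauchy}
G_f^+(s)=\frac1{2\pi i}\int\!\!\oint_Z f(\zeta)\,(s-t+i0)^{-\zeta}\,u_{\zeta,t}(s)\,d\zeta\,d\mu(t).
\end{equation}
The function $u=u_{\zeta,t}$ satisfies $(\zeta-\beta)u^{(j)}=\sum_{l=1}^j\binom jl(\partial_1^l\beta)\,u^{(j-l)}$. Log-convexity gives $\binom jlM_lM_{j-l}\le M_j$. By induction,
\[
|u^{(j)}|\le d^{-1}K_1^jM_j,\qquad K_1=K(1+1/d).
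\]

Let $Q_{N,\zeta,t}$ be the polynomial of degree at most $N$ that best approximates $u_{\zeta,t}$ on $I$. It depends continuously on $(\zeta,t)$. Jackson's theorem \cite[Chapter~4]{Ch} bounds the error by $2(C_I/N)^j\|u^{(j)}\|_\infty$ for $0\le j\le N$, where $C_I$ depends only on $I$. Hence, for some $K_2\ge1$,
\[
\|u_{\zeta,t}-Q_{N,\zeta,t}\|_{C(I)}\le C\min_{j\le N}M_j(K_2/N)^j=Ce^{-\omega(N/K_2)} .
\]
The equality holds because $M_{j+1}/M_j\ge j+1$, so that the terms increase for $j\ge N$. The polynomials are uniformly bounded on $I$. Bernstein's growth inequality therefore gives $|Q_{N,\zeta,t}|\le Ce^{CN}$ on $R=I+i[0,1]$.

Take $s_0$ in the interval where $G_f^+$ vanishes. Put $\varphi(s)=\int_{s_0}^sG_f^+$ and
\[
\varphi_N(z)=\frac1{2\pi i}\int\!\!\oint_Z f(\zeta)\int_{s_0}^z(w-t)^{-\zeta}Q_{N,\zeta,t}(w)\,dw\,d\zeta\,d\mu(t),\qquad z\in R,
\]
where $0\le\arg(w-t)\le\pi$. Since $d\le\operatorname{Re}\zeta\le1-d$, the integrals of $|(w-t)^{-\zeta}|$ over segments in $R$ are uniformly bounded. Thus $\varphi_N$ is continuous on $R$, holomorphic inside, and bounded by $Ce^{CN}$. By \eqref{eq:cauchy}, $\|\varphi-\varphi_N\|_{C(I)}\le Ce^{-\omega(N/K_2)}$. It follows that $\Omega(A)\ge\omega(A/C)-C$ for large $A$. Theorem~\ref{thm:B} yields $\varphi=0$.

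\emph{Step 2: monodromy.}
Let $\mathcal F$ be the set of entire $f$ with $G_f^+=G_f^-=0$ a.e.\ on $I$. On $(S,b)$ we have $G_f^+=G_f^-$. By Step~1, $f$ therefore belongs to $\mathcal F$ as soon as one of these two functions vanishes on an interval. In particular, $f_0(\zeta)=1/\Gamma(1-\zeta)$ belongs to $\mathcal F$. On $(a_0,a)$ we have
\[
G^+_{e^{2\pi i\zeta}f}=G_f^-,\qquad G^-_{e^{-2\pi i\zeta}f}=G_f^+ .
\]
Hence $e^{2\pi ij\zeta}f_0\in\mathcal F$ for every $j\in\mathbb Z$. Subtracting $G^+$ from $G^-$ for these functions, we obtain, for $s$ outside one null set and all $j$,
\[
\int_{t>s}e^{2\pi ij\beta}f_0(\beta)\sin(\pi\beta)\,(t-s)^{-\beta}\,d\mu(t)=0,\qquad\beta=\beta(s,t).
\]
The functions $e^{2\pi ij\zeta}$ span a dense subspace of $C[\delta,1-\delta]$, and $f_0(\zeta)\sin\pi\zeta$ has no zero on this interval. So, outside the same null set,
\begin{equation}\label{eq:abel}
\int_{t>s}f(\beta(s,t))\,(t-s)^{-\beta(s,t)}\,d\mu(t)=0\quad\text{for every } f\in C[\delta,1-\delta].
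\end{equation}

\emph{Step 3: inversion.}
We adapt the computation in \cite[Theorem~2.1]{Zh}. Fix $r\in[a_0,S)$. For $s>r$ take $f(\zeta)=\pi^{-1}\sin(\pi\zeta)(s-r)^{\zeta-1}$ in \eqref{eq:abel}, and integrate over $s\in(r,S)$. Fubini's theorem and the substitution $s=r+\tau(t-r)$ give $\int_{t>r}H(r,t)\,d\mu(t)=0$, where
\[
H(r,t)=\int_0^1\frac{\sin\pi\beta}{\pi}\,\tau^{\beta-1}(1-\tau)^{-\beta}\,d\tau,\qquad\beta=\beta(r+\tau(t-r),t).
\]
The integrand is positive and $H$ is bounded, which justifies the use of Fubini's theorem. Euler's reflection formula gives $H(t,t)=1$. Differentiating under the integral gives $|\partial_1H|\le C$. Writing $H(r,t)=1-\int_r^t\partial_1H(\rho,t)\,d\rho$, we find
\[
\mu((r,S])=\int_r^S p(\rho)\,d\rho,\qquad p(\rho)=\int_{t>\rho}\partial_1H(\rho,t)\,d\mu(t).
\]
Thus $\mu$ has the bounded density $p$, and $|p(\rho)|\le C\int_\rho^S|p|$. By Gronwall's inequality, $\mu=0$.

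\emph{Step 4: genericity.}
By the Hahn--Banach theorem, \eqref{eq:sep} forces $\mu=0$ if and only if the functions
\begin{equation}\label{eq:range}
t\longmapsto\int_S^bk_\beta(s,t)\eta(s)\,ds,\qquad\eta\in C_c(S,b),
\end{equation}
are dense in $C[a,S]$. Uniqueness for one $S$ implies uniqueness for all smaller $S$, so it suffices to consider a sequence $S_l\uparrow b$. Fix $l$, an integer $j\ge1$ and a polynomial $w$ with rational coefficients. The set of $\beta$ for which some function \eqref{eq:range}, with $S=S_l$, is at distance less than $1/j$ from $w$ is open. The intersection of these countably many sets is the set of separating orders. It contains the polynomial orders, which are dense.
\end{proof}

For a separating order, the state and its derivative can be prescribed almost independently before the time $S$.

\begin{lemma}\label{lem:dec}
Let $\gamma_2>0$, let $\beta$ be separating, and let $S\in(a,b)$. Let $\theta\mapsto(u_\theta,w_\theta)\in C^1[a,b]\times C[a,S]$ be continuous on a compact metric space. For every $\e>0$ there is a continuous map $\theta\mapsto y_\theta\in C^1[a,b]$ such that
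\[
y_\theta=u_\theta\quad\text{and}\quad|\D y_\theta-w_\theta|<\e\qquad\text{on }[a,S].
\]
\end{lemma}

\begin{proof}
If $h(a)=0$ and $h'\in C_c(S,b)$, then on $[a,S]$ the function $h$ vanishes and $\D h$ is \eqref{eq:range} with $\eta=-\gamma_2h'$. These functions $\D h$ are dense in $C[a,S]$. Hence there are a finite open cover $(U_j)$ of the parameter space and functions $h_j$ of this kind with $|\D h_j+\D u_\theta-w_\theta|<\e$ on $[a,S]$ for $\theta\in U_j$. Take a subordinate partition of unity $(\pi_j)$ and put $y_\theta=u_\theta+\sum_j\pi_j(\theta)h_j$.
\end{proof}

The next lemma requires neither $\gamma_2>0$ nor a separating order. It produces small variations whose derivatives have a prescribed oscillation.

\begin{lemma}\label{lem:osc}
Let $\alpha,\beta$ be Lipschitz. For each $\nu\ge2$ there is $\varsigma_\nu\in C^1([a,b];\mathbb C)$ such that, for every $\chi\in C_c^1(a,b)$, the function $h_\nu[\chi](t)=\varsigma_\nu(t)\chi(t)e^{i\nu t}$ satisfies
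\[
\|h_\nu[\chi]\|_\infty+\|\D h_\nu[\chi]-\chi e^{i\nu t}\|_\infty\le C\nu^{-\delta}\log\nu\,\|\chi\|_{C^1}.
\]
\end{lemma}

\begin{proof}
Let $h=we^{i\nu t}$ with $w\in C_c^1(a,b)$ extended by zero. Fix $t$ and put $A=\alpha(t,t)$. The difference $d(u)=k_\alpha(t,t-u)-u^{-A}/\Gamma(1-A)$ is locally Lipschitz on $(0,t-a]$. Since $|\alpha(t,t-u)-A|\le Cu$, it satisfies almost everywhere
\[
|d(u)|+u|d'(u)|\le Cu^{\delta}(1+|\log u|).
\]
Integration by parts gives $|\int_0^{t-a}d(u)h'(t-u)\,du|\le C\|w\|_\infty$. So, up to this error, the left derivative of $h$ at $t$ equals
\[
\frac A{\Gamma(1-A)}\int_0^\infty\frac{h(t)-h(t-u)}{u^{1+A}}\,du
=(i\nu)^Ah(t)+\frac{Ae^{i\nu t}}{\Gamma(1-A)}\int_0^\infty e^{-i\nu u}\,\frac{w(t)-w(t-u)}{u^{1+A}}\,du .
\]
The last term is $O(\|w\|_{C^1})$. The right derivative is handled in the same way. Uniformly in $t$ and $\nu$ we obtain
\[
\D h=\sigma_\nu h+O(\|w\|_{C^1}),\qquad\sigma_\nu(t)=\gamma_1(i\nu)^{\alpha(t,t)}+\gamma_2(-i\nu)^{\beta(t,t)} .
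\]
With $\rho_\nu(t)=\gamma_1\nu^{\alpha(t,t)}+\gamma_2\nu^{\beta(t,t)}$ we have $\operatorname{Re}\sigma_\nu\ge\sin(\pi\delta/2)\rho_\nu$ and $|\sigma_\nu'|\le C\rho_\nu\log\nu$ a.e. Thus the supremum norm and the Lipschitz constant of $1/\sigma_\nu$ are at most $C\nu^{-\delta}\log\nu$. Mollifying $1/\sigma_\nu$ gives $\varsigma_\nu$ with the same bounds and with $|\sigma_\nu\varsigma_\nu-1|\le1/\nu$. Now take $w=\varsigma_\nu\chi$.
\end{proof}

\section{Fractional isoperimetric problems}
\label{sec:Iso}

Let $X=\{x\in C^1([a,b];\R^n):x(a)=x_a\}$ and write $[x](t)=(t,x(t),\D x(t))$. The problem is to minimize
\begin{equation}\label{eq:J}
\J(x,T)=\int_a^TL[x](t)\,dt+\phi(T,x(T))
\end{equation}
over the pairs $(x,T)\in X\times(a,b]$ that satisfy
\begin{equation}\label{eq:con}
\int_a^Tg[x](t)\,dt=\psi(T).
\end{equation}
Such pairs are called \emph{admissible}. The functions $L:[a,b]\times\R^{2n}\to\R$, $g:[a,b]\times\R^{2n}\to\R^m$ and $\phi:[a,b]\times\R^n\to\R$ are of class $C^1$, and $\psi:[a,b]\to\R^m$ is differentiable. Problem~I of \cite{TAT17} is the case $n=m=1$.

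We denote by $\partial_1,\partial_2,\partial_3$ the derivatives with respect to the arguments $t,x,v$, and by $\nabla$ the derivative with respect to $z=(x,v)\in\R^{2n}$. A \emph{multiplier} is a nonzero pair $(\lambda_0,\lambda)\in[0,\infty)\times\R^m$. Its augmented Lagrangian is
\[
F=\lambda_0L-\lambda\cdot g .
\]
To treat cost and constraint together, we put $\ell=(L,g)$, $\Psi(S,\xi)=(\phi(S,\xi),-\psi(S))$ and
\[
\Phi(y,S)=\int_a^S\ell[y](t)\,dt+\Psi(S,y(S))\in\R\times\R^m .
\]

All our multipliers come from the following version of a classical fixed-point argument (compare \cite{Ha,Wa}). We write $\Sigma_\rho=\{\theta\in[0,\infty)^N:\sum_j\theta_j\le\rho\}$.

\begin{lemma}\label{lem:mult}
Let $E,\K\subset\R\times\R^m$. Put $c^*=\inf\{s:(s,0)\in E\}$, and let $c\le c^*$ be real. Suppose that for all $k_1,\dots,k_N\in\K$ there are $\rho>0$ and a map
\[
f(\theta)=(c,0)+\sum_j\theta_jk_j+o(|\theta|),\qquad\theta\in\Sigma_\rho,
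\]
which is a uniform limit of continuous maps $\Sigma_\rho\to E$. Then there is a multiplier with $(\lambda_0,-\lambda)\cdot k\ge0$ for all $k\in\K$. If $c<c^*$, one can take $\lambda_0=0$.
\end{lemma}

\begin{proof}
Write $k=(k^0,k')$, and let $\widehat\K\ni0$ be the convex cone generated by $\K$. If the projection of $\widehat\K$ to $\R^m$ is not all of $\R^m$, it lies in a half-space and we take $\lambda_0=0$. Assume that the projection is $\R^m$. We show that $c=c^*$ and $(-1,0)\notin\widehat\K$. The multiplier is then obtained by separating $\widehat\K$ from the ray $(-\infty,0)\times\{0\}$.

Suppose otherwise. Put $d=0$ if $c<c^*$ and $d=1$ if $c=c^*$, so that $(-d,0)\in\widehat\K$. Choose $k_1,\dots,k_N\in\K$ whose cone contains $(-d,0)$ and projects onto $\R^m$. There is $\theta^*\in[0,\infty)^N$ with $\sum_j\theta_j^*k_j=(-d,0)$. Representing the coordinate vectors and their negatives, we also obtain a continuous positively homogeneous map $\vartheta:\R^m\to[0,\infty)^N$ with $\sum_j\vartheta_j(u)k_j'=u$. Choose a ball $B=\{|u|\le R\}$ on which $|\sum_j\vartheta_j(u)k_j^0|\le1/2$. For small $\tau>0$, the map $(f^0,f')(u)=f(\tau\theta^*+\tau\vartheta(u))$ satisfies
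\[
\sup_Bf^0<c^*,\qquad\sup_B|f'(u)-\tau u|<\tau R .
\]
A sufficiently close continuous approximation $(\tilde f^0,\tilde f'):B\to E$ satisfies the same inequalities. By Brouwer's theorem, $u\mapsto u-\tilde f'(u)/\tau$ has a fixed point in $B$. At this point $\tilde f'=0$ and $\tilde f^0<c^*$, a contradiction.
\end{proof}

\subsection{Local minimizers}

Let $0<r\le\infty$. An admissible pair $(x,T)$ is an \emph{$r$-minimizer} if, for some $\e>0$, it minimizes $\J$ among the admissible pairs $(y,S)$ with
\begin{equation}\label{eq:nbhd}
\|y-x\|_\infty+|S-T|<\e,\qquad\|\D y-\D x\|_\infty<r .
\end{equation}
A local minimizer in the norm of \cite{TAT17} is the same as an $r$-minimizer for some $r>0$.

\begin{theorem}\label{thm:local}
Let $(x,T)$ be an $r$-minimizer of \eqref{eq:J} subject to \eqref{eq:con}. There is a multiplier for which the following statements hold, with $q=\partial_2F[x]$ and $p=\partial_3F[x]$.

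{\rm(i)} For $s\in[a,T]$,
\begin{equation}\label{eq:EL1}
\int_s^Tq(t)\,dt+\gamma_1\int_s^Tk_\alpha(t,s)p(t)\,dt-\gamma_2\int_a^sk_\beta(s,t)p(t)\,dt+\lambda_0\partial_2\phi(T,x(T))=0 .
\end{equation}
If $T<b$, then also
\begin{gather}
\gamma_2\int_a^Tk_\beta(s,t)p(t)\,dt=0\quad(T\le s\le b),\qquad\lambda_0\partial_2\phi(T,x(T))=0,\label{eq:EL2}\\
F[x](T)+\lambda_0\partial_1\phi(T,x(T))+\lambda\cdot\psi'(T)=0.\label{eq:time}
\end{gather}
If $T=b$, the left side of \eqref{eq:time} is at most $-\lambda_0\partial_2\phi(T,x(T))\cdot x'(T)$.

{\rm(ii)} If $\alpha$ and $\beta$ are Lipschitz, then the Weierstrass condition holds:
\begin{equation}\label{eq:W}
F(t,x(t),\D x(t)+w)\ge F[x](t)+p(t)\cdot w\qquad(t\in[a,T],\ |w|<r).
\end{equation}

{\rm(iii)} If $\gamma_2>0$, $\beta$ is separating and $T<b$, then
\begin{equation}\label{eq:alg}
\partial_2F[x](t)=\partial_3F[x](t)=0\qquad(t\in[a,T]).
\end{equation}
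Suppose in addition that $L,g,\phi$ are $C^2$ and that no nonzero $\tilde\lambda\in\R^m$ satisfies $\nabla(\tilde\lambda\cdot g)[x]\equiv0$ on $[a,T]$. Then $\lambda_0>0$. The matrix $\partial_2^2\phi(T,x(T))$ and the full $2n\times2n$ Hessians $\nabla^2F[x](t)$, $t\in[a,T]$, are positive semidefinite.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:mult} with $c=c^*=\J(x,T)$. The set $E$ is the image under $\Phi$ of the pairs in $X\times(a,b]$ that satisfy \eqref{eq:nbhd}. The set $\K$ consists of vectors of two kinds. Those of the first kind are
\[
k(h,\Delta)=\int_a^T\big(\partial_2\ell[x]\,h+\partial_3\ell[x]\,\D h\big)dt+\partial_2\Psi\,h(T)
+\Delta\big(\ell[x](T)+\partial_1\Psi+\partial_2\Psi\,x'(T)\big).
\]
Here the derivatives of $\Psi$ are taken at $(T,x(T))$, the function $h\in C^1$ vanishes at $a$, and $\Delta\in\R$, with $\Delta\le0$ if $T=b$. If the orders are Lipschitz, we also include the vectors
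\[
k(t_0,\eta)=\frac1{2\pi}\int_0^{2\pi}\ell\big(t_0,x(t_0),\D x(t_0)+\eta(\tau)\big)\,d\tau-\ell[x](t_0).
\]
Here $t_0\in(a,T)$, and $\eta$ is an $\R^n$-valued trigonometric polynomial with mean zero and $\|\eta\|_\infty<r$.

Take finitely many vectors $k_j$ of these two kinds. Summing over those of the first kind, set $x_\theta=x+\sum\theta_jh_j$ and $T_\theta=T+\sum\theta_j\Delta_j$. For each $k_j=k(t_j,\eta_j)$ of the second kind, let $\chi_{j,\theta}$ be the indicator function of
\[
\Big[t_j+\sum_{l<j}\theta_l,\ t_j+\sum_{l\le j}\theta_l\Big).
\]
Choose $\rho$ so small that, for $\theta\in\Sigma_\rho$, these intervals are disjoint and contained in $(a,T_\theta)$, and
\[
T_\theta\in(a,b],\qquad\|x_\theta-x\|_\infty+|T_\theta-T|<\e,\qquad\|\D x_\theta-\D x\|_\infty+\max_j\|\eta_j\|_\infty<r .
\]
Define
\begin{equation}\label{eq:f}
f(\theta)=\Psi(T_\theta,x_\theta(T_\theta))+\int_a^{T_\theta}\frac1{2\pi}\int_0^{2\pi}
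\ell\Big(t,x_\theta(t),\D x_\theta(t)+\sum_j\chi_{j,\theta}(t)\eta_j(\tau)\Big)d\tau\,dt .
\end{equation}
The $j$th interval has length $\theta_j$ and shrinks to $t_j$. Therefore $f(\theta)=(c,0)+\sum_j\theta_jk_j+o(|\theta|)$.

If there are no vectors of the second kind, $f$ is itself a continuous map into $E$. Otherwise, convolve the $\chi_{j,\theta}$ with one nonnegative mollifier of small width $\kappa$. The resulting functions $\tilde\chi_{j,\theta}\in C_c^1(a,b)$ are nonnegative, have sum at most $1$, and depend continuously on $\theta$ in the $C^1$ norm. Substituting them in \eqref{eq:f} gives a map $\tilde f=f+O(\kappa)$, uniformly in $\theta$. Write $\eta_j(\tau)=\operatorname{Re}\sum_{l\ge1}a_{jl}e^{il\tau}$ and put
\[
y_\theta=x_\theta+\operatorname{Re}\sum_{j,l}a_{jl}\,h_{l\nu}[\tilde\chi_{j,\theta}] .
\]
Keep $\kappa$ fixed and let $\nu\to\infty$. By Lemma~\ref{lem:osc}, uniformly in $t$ and $\theta$,
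\[
y_\theta-x_\theta\to0,\qquad\D y_\theta-\D x_\theta-\sum_j\tilde\chi_{j,\theta}(t)\eta_j(\nu t)\to0 .
\]
So $(y_\theta,T_\theta)$ satisfies \eqref{eq:nbhd} for large $\nu$. Averaging over periods of length $2\pi/\nu$ and using uniform continuity, we get $\Phi(y_\theta,T_\theta)\to\tilde f(\theta)$ uniformly. Lemma~\ref{lem:mult} now gives a multiplier that is nonnegative on $\K$.

(i) The vectors $k(\pm h,0)$ give
\[
\int_a^T(q\cdot h+p\cdot\D h)\,dt+\lambda_0\partial_2\phi(T,x(T))\cdot h(T)=0 .
\]
By Fubini's theorem the left side equals $\int_a^bP(s)\cdot h'(s)\,ds$. Here $P$ is the left side of \eqref{eq:EL1} on $(a,T)$, and $P(s)=-\gamma_2\int_a^Tk_\beta(s,t)p(t)\,dt$ on $(T,b)$. Both expressions are continuous up to the endpoints, and $h'$ is an arbitrary continuous function. This proves \eqref{eq:EL1} and the first part of \eqref{eq:EL2}. Comparing them at $s=T$ gives the second part. The vectors $k(0,\Delta)$ give \eqref{eq:time}, and the stated inequality if $T=b$.

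(ii) Let $|w|<r$ and $0<\vartheta\le1/2$. Consider the periodic function equal to $w$ on a fraction $\vartheta$ of the period and to $-\vartheta w/(1-\vartheta)$ on the rest. Its Fej\'er means have mean zero, are bounded by $|w|$, and converge almost everywhere. Use them as $\eta$ in $k(t,\eta)$. With $v=\D x(t)$ we obtain
\[
\vartheta F(t,x(t),v+w)+(1-\vartheta)F\Big(t,x(t),v-\frac{\vartheta w}{1-\vartheta}\Big)\ge F(t,x(t),v).
\]
Subtract the right side, divide by $\vartheta$ and let $\vartheta\to0$. This gives \eqref{eq:W} on $(a,T)$, and by continuity on $[a,T]$.

(iii) Since $\beta$ is separating, \eqref{eq:EL2} gives $p=0$. Then \eqref{eq:EL1} gives $q=0$. Under the additional hypotheses, \eqref{eq:alg} excludes $\lambda_0=0$, and we normalize $\lambda_0=1$.

By Lemma~\ref{lem:dec}, the elements $((h,\D h),h(T))$ with $h\in C^1$ and $h(a)=0$ form a dense subspace $Y$ of the Hilbert space $L^2(a,T;\R^{2n})\times\R^n$. On this Hilbert space consider the continuous maps
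\[
\Lambda(\zeta,\xi)=\int_a^T\nabla g[x]\,\zeta\,dt,\qquad
Q(\zeta,\xi)=\int_a^T\zeta\cdot\nabla^2F[x]\,\zeta\,dt+\xi\cdot\partial_2^2\phi(T,x(T))\,\xi .
\]
The hypothesis on $g$ says that $\Lambda$ is onto $\R^m$. Hence $\Lambda(Y)=\R^m$, and $Y\cap\ker\Lambda$ is dense in $\ker\Lambda$.

Let $h$ correspond to an element of $Y\cap\ker\Lambda$. Apply the implicit function theorem in the span of $h$ and $m$ variations on which $\Lambda$ is invertible. It gives admissible pairs $(y_\tau,T)$ with $y_\tau=x+\tau h+o(\tau)$ in $C^1$. For these pairs,
\[
\J(y_\tau,T)=\int_a^TF[y_\tau]\,dt+\phi(T,y_\tau(T))+\lambda\cdot\psi(T).
\]
The first-order terms vanish by \eqref{eq:EL2} and \eqref{eq:alg}. Taylor's formula shows that $Q\ge0$ on $Y\cap\ker\Lambda$, and hence on $\ker\Lambda$.

Taking $\zeta=0$ proves the claim about $\phi$. Suppose that $\zeta_0\cdot\nabla^2F[x](t)\zeta_0<0$ at some $t$, and hence on an interval. There is a nonzero scalar function $\chi\in L^2$ supported in this interval with $\Lambda(\chi\zeta_0,0)=0$, since this imposes only $m$ linear conditions. Then $Q(\chi\zeta_0,0)<0$, a contradiction.
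\end{proof}

\begin{remark}
Theorem~3.2 of \cite{TAT17} is proved by varying $T$ in both directions, so it concerns $a<T<b$. It follows from part~(i). Differentiating \eqref{eq:EL1} and \eqref{eq:EL2} in $s$ gives its two Euler--Lagrange equations, whenever the Riemann--Liouville derivatives in them exist. Its hypothesis on $g$ excludes $\lambda_0=0$. Its transversality conditions are \eqref{eq:time}, the equation $\partial_2\phi=0$, and \eqref{eq:EL2} at $s=b$. The integration by parts formula used there is stated for $C^1$ functions, whereas we only use the continuity of $p$. For a left derivative of constant order, the vanishing of $\partial_2\phi$ was observed in \cite{BF}. For $C^2$ data, part~(ii) implies the Legendre condition $\partial_3^2F[x]\ge0$.
\end{remark}

\subsection{Global minimizers}

Throughout this subsection, $\gamma_2>0$ and $\beta$ is separating. The order $\alpha$ is only continuous. We first combine Lemma~\ref{lem:dec} with the chattering construction of relaxed control theory \cite{Wa}.

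\begin{lemma}\label{lem:real}
Let $z_1,\dots,z_N\in C([a,b];\R^{2n})$, $\xi\in\R^n$ and $a<S_0\le S_1\le b$. Let $\Theta$ be the simplex of probability vectors in $\R^N$. The map
\begin{equation}\label{eq:target}
(\theta,S)\longmapsto\Psi(S,\xi)+\sum_j\theta_j\int_a^S\ell(t,z_j(t))\,dt
\end{equation}
on $\Theta\times[S_0,S_1]$ is a uniform limit of continuous maps into $\Phi(X\times(a,b))$. If $S_1<b$, these maps can be taken of the form $\Phi(y_{\theta,S},S)$ with $y_{\theta,S}\in X$.
\end{lemma}

\begin{proof}
The case $S_1=b$ follows from the case $S_1<b$ on replacing $S$ by $\min(S,b-\e)$. So let $S_1<b$. By uniform approximation we may assume $z_j\in C^1$.

Divide $[a,b]$ into $l$ equal intervals, and each of these into $N$ consecutive pieces with relative lengths $\theta_1,\dots,\theta_N$. Let $\chi_{j,\theta}$ be the indicator function of the union of the $j$th pieces, and put $z_\theta=\sum_j\chi_{j,\theta}z_j$. As $l\to\infty$, the integral $\int_a^S\ell(t,z_\theta)\,dt$ converges to the sum in \eqref{eq:target}, uniformly in $(\theta,S)$.

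Fix a large $l$. Mollify the $\chi_{j,\theta}$ at a scale $\kappa<(S_0-a)/2$, and call the resulting sum $(\tilde u_\theta,w_\theta)$. Take $\chi\in C_c^1(-1,1)$ with $0\le\chi\le1$ and $\chi(0)=1$. With $\chi_s(t)=\chi((t-s)/\kappa)$, put
\[
u_{\theta,S}=(1-\chi_a-\chi_S)\,\tilde u_\theta+\chi_a\,x_a+\chi_S\,\xi .
\]
Then $u_{\theta,S}(a)=x_a$ and $u_{\theta,S}(S)=\xi$. The pair $(u_{\theta,S},w_\theta)$ is bounded independently of $\kappa$, and differs from $z_\theta$ on a set of measure $O(lN\kappa)$. It depends continuously on $(\theta,S)$ in the $C^1$ norm. Fix a small $\kappa$ and apply Lemma~\ref{lem:dec} componentwise on $[a,S_1]$. We obtain a continuous family $y_{\theta,S}\in X$ for which $\Phi(y_{\theta,S},S)$ is uniformly as close to \eqref{eq:target} as we wish.
\end{proof}

\begin{theorem}[Pointwise minimum principle]\label{thm:global}
Let $(x,T)$, with $a<T\le b$, be a global minimizer of \eqref{eq:J} subject to \eqref{eq:con}. There is a multiplier such that
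\begin{gather}
F(t,x(t),\D x(t))=\min_{(u,v)\in\R^{2n}}F(t,u,v)\qquad(t\in[a,T]),\label{eq:pm}\\
\lambda_0\phi(T,x(T))=\min_{\xi\in\R^n}\lambda_0\phi(T,\xi).\label{eq:pmT}
\end{gather}
Moreover, \eqref{eq:time} holds if $T<b$, and its left side is nonpositive if $T=b$.
\end{theorem}

\begin{proof}
If $x(T)$ minimizes $\phi(T,\cdot)$, put $\xi=x(T)$. Otherwise choose $\xi$ with $\phi(T,\xi)<\phi(T,x(T))$. Let $E=\Phi(X\times(a,b])$ and $c=\int_a^TL[x]\,dt+\phi(T,\xi)$. Then $c\le c^*=\J(x,T)$, with strict inequality in the second case. Let $\K$ consist of the vectors
\[
k(z,\Delta)=\int_a^T\big(\ell(t,z(t))-\ell[x](t)\big)dt+\Delta\big(\ell[x](T)+\partial_1\Psi(T,\xi)\big),
\]
where $z\in C([a,b];\R^{2n})$ and $\Delta\in\R$, with $\Delta\le0$ if $T=b$. Given finitely many $k(z_j,\Delta_j)$, put $T_\theta=T+\sum_j\theta_j\Delta_j$ and
\[
f(\theta)=\Psi(T_\theta,\xi)+\int_a^{T_\theta}\Big(\big(1-\sum_j\theta_j\big)\ell[x](t)+\sum_j\theta_j\ell(t,z_j(t))\Big)dt .
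\]
This map has the expansion required in Lemma~\ref{lem:mult}. By Lemma~\ref{lem:real}, it is a uniform limit of continuous maps into $E$. We obtain a multiplier, with $\lambda_0=0$ in the second case. In both cases \eqref{eq:pmT} holds and $\lambda_0\partial_1\phi(T,\xi)=\lambda_0\partial_1\phi(T,x(T))$.

The vectors $k(z,0)$ give $\int_a^T(F(t,z(t))-F[x](t))\,dt\ge0$ for all continuous $z$. Taking $z=(x,\D x)$ outside a short interval yields \eqref{eq:pm}. The vectors $k((x,\D x),\Delta)$ give the condition at the terminal time.
\end{proof}

To obtain a converse we use the constraint qualification
\begin{equation}\label{eq:CQ}
\int_a^S\sup_{z\in\R^{2n}}\lambda\cdot g(t,z)\,dt>\lambda\cdot\psi(S)\qquad\text{for all }S\in(a,b]\text{ and }\lambda\ne0 .
\end{equation}
For $m=1$ it says that $\int_a^S\inf_zg\,dt<\psi(S)<\int_a^S\sup_zg\,dt$. Define
\begin{equation}\label{eq:V}
V(S)=\inf_{\xi\in\R^n}\phi(S,\xi)+\sup_{\lambda\in\R^m}\Big\{\lambda\cdot\psi(S)+\int_a^S\inf_{z\in\R^{2n}}\big(L(t,z)-\lambda\cdot g(t,z)\big)\,dt\Big\}.
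\end{equation}
Pointwise multiplier rules of this type are classical for integrals that contain no derivative \cite{AP}. The next theorem shows that the fractional problem has the same value as such a problem.

\begin{theorem}\label{thm:dual}
Assume \eqref{eq:CQ}. Then $V$ takes values in $[-\infty,\infty)$ and
\begin{gather*}
\inf\{\J(y,S):(y,S)\text{ admissible}\}=\inf_{a<S\le b}V(S).
\end{gather*}
For each fixed $S\in(a,b)$, the infimum over the admissible $y$ equals $V(S)$. In particular, these values do not depend on $\alpha$, $\gamma$, $x_a$ or the separating order $\beta$. An admissible pair $(x,T)$ is a global minimizer if and only if the following three conditions hold:
\begin{enumerate}
\item[\rm(a)] for some $\lambda\in\R^m$ and all $t\in[a,T]$, the point $(x(t),\D x(t))$ minimizes $(L-\lambda\cdot g)(t,\cdot)$ on $\R^{2n}$;
\item[\rm(b)] $x(T)$ minimizes $\phi(T,\cdot)$ on $\R^n$;
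\item[\rm(c)] $T$ minimizes $V$ on $(a,b]$.
\end{enumerate}
\end{theorem}

\begin{proof}
For every continuous real function $G$ on $[a,b]\times\R^{2n}$,
\begin{equation}\label{eq:inter}
\inf_{z\in C([a,b];\R^{2n})}\int_a^SG(t,z(t))\,dt=\int_a^S\inf_{z\in\R^{2n}}G(t,z)\,dt .
\end{equation}
Indeed, take a dense sequence $(\zeta_j)$ in $\R^{2n}$. The integral of $\min_{j\le N}G(t,\zeta_j)$ is approached by step functions $z$, and hence by continuous ones. Monotone convergence as $N\to\infty$ gives \eqref{eq:inter}.

Fix $S$, and let $\mathcal C\subset\R\times\R^m$ be the convex hull of the vectors $\int_a^S\ell(t,z(t))\,dt$ with $z$ continuous. By \eqref{eq:CQ} and \eqref{eq:inter}, $\psi(S)$ is an interior point of the projection of $\mathcal C$ to $\R^m$. So the convex function $W(u)=\inf\{s:(s,u)\in\mathcal C\}$ either equals $-\infty$ at $\psi(S)$ or has a subgradient there. In both cases
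\[
W(\psi(S))=\sup_\lambda\Big\{\lambda\cdot\psi(S)+\inf_{(s,u)\in\mathcal C}(s-\lambda\cdot u)\Big\}.
\]
By \eqref{eq:inter}, this means that $V(S)=\inf_\xi\phi(S,\xi)+W(\psi(S))<\infty$. It follows that $\J(y,S)\ge V(S)$ for every admissible $(y,S)$.

For the reverse inequality, take $(s,\psi(S))\in\mathcal C$ and $\xi\in\R^n$. Put $c=s+\phi(S,\xi)$ and $\K=\mathcal C-(s,\psi(S))$. Let $E=\Phi(X\times\{S\})$ if $S<b$, and $E=\Phi(X\times(a,b))$ if $S=b$. By Lemma~\ref{lem:real}, each map $f(\theta)=(c,0)+\sum_j\theta_jk_j$ on $\Sigma_1$, with $k_j\in\K$, is a uniform limit of continuous maps into $E$. If $c<c^*$, Lemma~\ref{lem:mult} gives $\lambda\ne0$ with $\lambda\cdot u\le\lambda\cdot\psi(S)$ on the projection of $\mathcal C$. This is impossible at an interior point. Hence $c^*\le c$. Taking the infimum over $s$ and $\xi$ gives $c^*\le V(S)$, which proves both value formulas.

If (a) and (b) hold, then \eqref{eq:con} and \eqref{eq:V} give $\J(x,T)\le V(T)$. With (c), the pair is a global minimizer. Conversely, let $(x,T)$ be a global minimizer and take the multiplier of Theorem~\ref{thm:global}. If $\lambda_0=0$, then \eqref{eq:pm} and \eqref{eq:con} give equality in \eqref{eq:CQ} at $S=T$, which is excluded. So we may take $\lambda_0=1$, and (a) and (b) follow. Finally, $V(T)\le\J(x,T)=\inf V$, which is (c).
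\end{proof}

\subsection{Examples}

Let $n=m=1$ and $[a,b]=[0,2]$. Let $\gamma_2>0$ and let $\beta$ be separating. Consider first the problem
\[
\int_0^T\big(x(t)^2+(\D x(t))^2\big)dt+T\longrightarrow\min,\qquad\int_0^Tx(t)\,dt=1,\qquad x(0)=x_a .
\]
Condition \eqref{eq:CQ} holds, and
\[
V(S)=S+\sup_\lambda\big(\lambda-S\lambda^2/4\big)=S+1/S .
\]
By Theorem~\ref{thm:dual}, the infimum is $2$ for every $x_a$. An admissible pair attains it exactly when $T=1$, $x=1$ on $[0,1]$ and $\D x=0$ on $[0,1]$. Thus a global minimizer exists if and only if $x_a=1$. No fractional differential equation has to be solved.

Next consider the fractional form of Dido's problem, with $L=-x$, $g=\sqrt{1+v^2}$, $\phi=0$ and constant $\psi$. At a local minimizer with $T<b$, equation \eqref{eq:alg} would give $\lambda_0=0$. Then \eqref{eq:time} would give $\lambda=0$. Hence this problem has no local minimizer with $a<T<b$.

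\section{Sharpness of the hypotheses}
\label{sec:sharp}

We now show that \eqref{eq:alg}, and therefore \eqref{eq:pm}, can fail for smooth orders.

\begin{theorem}\label{thm:sharp}
Let $M$ be a weight sequence that is not quasianalytic, let $\alpha$ be constant, and let $\gamma\ne0$. There are an order $\beta$ of class $M$ and a problem \eqref{eq:J}--\eqref{eq:con} with the following properties. The data are smooth, $n=m=1$, and \eqref{eq:CQ} holds. There is a global minimizer $(x,T)$ with $T<b$ at which no multiplier satisfies \eqref{eq:alg}. If $\gamma_2=0$, such a problem exists for every $\beta$.
\end{theorem}

\begin{proof}
Choose $a<t_1<t_2<t_3<t_4<t_5<T<b$. Take nonnegative functions $p_1\in C_c^\infty(t_1,t_2)$ and $p_2\in C_c^\infty(t_2,t_3)$, each with integral $1$. For $s>t_3$ put
\[
R(s,\zeta)=\log\int(s-t)^{-\zeta}p_2(t)\,dt-\log\int(s-t)^{-\zeta}p_1(t)\,dt .
\]
This function is real-analytic, and $R(s,0)=0$. Its derivative in $\zeta$ is the difference of two weighted averages of the increasing function $t\mapsto-\log(s-t)$, taken over $(t_2,t_3)$ and $(t_1,t_2)$. Hence $\partial_\zeta R>0$. Fix $\kappa$ with $0<\kappa<\min_{t_4\le s\le b}R(s,1)$. By the implicit function theorem, $R(s,\sigma(s))=\kappa$ defines a real-analytic function $\sigma$ with values in $(0,1)$ on a neighbourhood of $[t_4,b]$. With $p=p_2-e^\kappa p_1\ne0$ we have
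\begin{equation}\label{eq:null}
\int(s-t)^{-\sigma(s)}p(t)\,dt=0\qquad(t_4\le s\le b).
\end{equation}

Since $M$ is not quasianalytic, there is a smooth $\chi:\R\to[0,1]$ with $\chi=0$ for $s\le t_4$, $\chi=1$ for $s\ge t_5$, and $|\chi^{(j)}|\le K^jM_j$. One may take a primitive of a rescaled bump function from \cite[Theorem~1.3.5]{Ho}. By Leibniz's rule and $j!\le M_j$, the order
\[
\beta(s,t)=\beta(s)=\tfrac12+\chi(s)\big(\sigma(s)-\tfrac12\big)
\]
is of class $M$. Extend $p$ by zero and define
\[
P(s)=\gamma_1\int_0^\infty\frac{u^{-\alpha}p(s+u)}{\Gamma(1-\alpha)}\,du-\gamma_2\int_0^\infty\frac{u^{-\beta(s)}p(s-u)}{\Gamma(1-\beta(s))}\,du .
\]
This function is smooth on $[a,b]$, and it vanishes on $[t_5,b]$ by \eqref{eq:null}. If $\gamma_2=0$, it does so whatever $\beta$ is. For $y\in C^1[a,b]$ with $y(a)=0$ and for $S\ge t_5$, Fubini's theorem gives
\begin{equation}\label{eq:nullL}
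\int_a^S\big(p\,\D y+P'y\big)\,dt=\int_a^b(Py)'\,dt=0 .
\end{equation}

Now take $x_a=0$ and
\[
L=x^2+v^2+P'(t)x+p(t)v,\qquad g=x,\qquad\psi=0,\qquad\phi(S,\xi)=A(S-T)^2,
\]
where $A>0$ satisfies $4A(T-t_5)^2\ge\int_a^b(p^2+P'^2)\,dt$. Condition \eqref{eq:CQ} holds. We have $\J(y,S)\ge0$ for $S\ge t_5$ by \eqref{eq:nullL}, and for $S<t_5$ by completing squares. Thus $(0,T)$ is a global minimizer. Along it, $\partial_3F=\lambda_0p$ and $\partial_2F=\lambda_0P'-\lambda$. Both vanish identically only if $\lambda_0=\lambda=0$.
\end{proof}

Together with Theorems~\ref{thm:unique} and~\ref{thm:local}, this shows that every order of class $M$ is separating if and only if $M$ is quasianalytic.

\section{Conclusion}

We derived the optimality conditions of \cite{TAT17} in integral form for all continuous orders, and added the Weierstrass condition for Lipschitz orders. When the right derivative is present and its order is separating, global minimizers obey a pointwise minimum principle. Under a constraint qualification, this leads to a complete characterization of the minimizers and to the optimal value. Within the Denjoy--Carleman scale, quasianalyticity is exactly the regularity that guarantees the pointwise principle.

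The pointwise results rely on the formulation of \cite{TAT15,TAT17}, in which the right derivative extends to $b$ while the cost stops at $T$. They do not cover models in which the derivative is cut off at $T$, or in which the trajectory after $T$ is penalized. We also leave open whether the Weierstrass condition holds for all continuous orders.

\end{document}
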